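# Conditional Mutual Information Thresholding: A Short Proof of a Corrected Consistency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Anandkumar, Tan and Willsky that thresholding conditional mutual information recovers the graph of an Ising or Gaussian model with small local separators and weak long-range dependence. As printed, the theorem is false for both model classes, because short paths can cancel an edge. We give one elementary proof of a corrected theorem for both classes. Rejection of non-edges needs no new hypothesis. Detection of edges needs a non-cancellation condition. Under that condition, and with low-order marginals bounded below in the Ising case, $n=\omega(J_{\min}^{-2}\log p)$ samples suffice, in place of $\omega(J_{\min}^{-4}\log p)$. At the original sample size, we characterize exactly when a threshold of order $J_{\min}^2$ succeeds.

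**Keywords:** Graphical model selection, local separation, effective coupling, change of measure.

## 1 Introduction

Chow and Liu [4] showed that pairwise mutual information determines a tree-structured graphical model. Anandkumar, Tan and Willsky [1] proposed a test for graphs with cycles, called CMIT, which joins two nodes when no small conditioning set makes them nearly independent. Their main result, Theorem 1 of [1], asserts that CMIT is consistent in high dimensions.

Its proof is deferred to two longer papers. The Ising analysis [2] uses Weitz's self-avoiding walk tree [5], and the Gaussian analysis [3] uses walk-sums [6]. Wu, Srikant and Ni [7] analyze a related test, importing a strong spatial mixing theorem. They also point out that generic potentials give no uniform bound on the sample size. Uhler et al. [9] make the same point for directed models.

### 1.1 Summary of Results

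We organize the proof around one number, the *effective coupling* $\kappa$ between two nodes given a conditioning set. A short induction bounds it for Ising models, and a Schur complement bounds it for Gaussian models. Jensen's inequality then shows that the empirical statistic behaves like $\kappa^2$, with an error of order $(\log p)/n$. No auxiliary tree or spatial mixing theorem is needed. The only concentration tools are the Chernoff and Bernstein bounds.

We do not prove the printed statement, since Section 4 gives counterexamples to it. Theorem 1 replaces its genericity assumption by a non-cancellation assumption, which Proposition 1 verifies for explicit classes. Theorem 2 shows that the same argument covers every instance in which the printed conclusion holds with a threshold of order $J_{\min}^2$.

The ingredients have precedents. The telescoping step in Lemma 1 is Weitz's [5], and contraction estimates along paths are standard; see [8, 11]. The series in Lemma 2 is the walk-sum of [6, 3]. Inequality (10) is the Donsker–Varadhan inequality. Fast rates for empirical conditional mutual information on finite alphabets were obtained in [10] by an entrywise analysis.

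## 2 Preliminaries

### 2.1 Graphical Models

Let $G$ be a graph on a set $V$ of $p$ nodes. The symmetric matrix $J$ satisfies $J_{\min}\le |J_{ij}|\le J_{\max}$ on edges and $J_{ij}=0$ on non-edges. The two models are

$$P(x)\propto e^{\frac12x^TJx+h^Tx}\ \ (x\in\{\pm1\}^p),\qquad P(x)\propto e^{-\frac12x^TJx+h^Tx}\ \ (x\in\mathbb R^p).$$

In the Ising model, $J_{ii}=0$ and we put $t=\tanh J_{\max}$. In the Gaussian model, $J=\mathrm{Id}-R$ with $R_{ii}=0$.

Fix an integer $\eta$. A *triple* $(i,j,S)$ consists of distinct nodes $i,j$ and a set $S\subset V\setminus\{i,j\}$ with $|S|\le\eta$. In both models,

$$P(x_i,x_j\mid x_S)=e^{\kappa x_ix_j}f_1(x_i)f_2(x_j)\tag{1}$$

for some functions $f_1,f_2$ and a unique number $\kappa=\kappa(i,j\mid x_S)$, the **effective coupling**. For Ising models, $4\kappa$ is the conditional log odds ratio. For Gaussian models, $-\kappa$ is the off-diagonal entry of the conditional precision matrix of the pair. Write
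$$\kappa(i,j\mid S)=\max_{x_S}|\kappa(i,j\mid x_S)|.$$

### 2.2 Tractable Graph Families

All paths are self-avoiding, and $|\pi|$ is the number of edges of a path $\pi$. We use only the following consequence of the $(\eta,\gamma)$-local separation property of [1]. For every non-edge $(i,j)$ there is a triple $(i,j,S_{ij})$ such that $S_{ij}$ meets every $i$–$j$ path of length at most $\gamma$.

Given a triple, take all $i$–$j$ paths that avoid $S$, other than the edge $(i,j)$. Cut each after $\gamma$ edges if it is longer. Let $\Pi(i,j\mid S)$ be the set of distinct paths so obtained.

The Ising threshold $J^*$ is not defined in [1], which refers to the longer papers for it. We take it to be a rate of path growth:

$$|\Pi(i,j\mid S_{ij})|\le M(\tanh J^*)^{-\gamma}\quad\text{for every non-edge }(i,j).\tag{2}$$

Here $M=O(1)$ for deterministic families and $M=O(\log p)$ for random ones, matching the logarithmic allowance in assumption (A3) of [1]. Condition (2) holds in particular if

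$$\text{at most }M(\tanh J^*)^{-\gamma}\text{ paths of length }\gamma\text{ start at any node}.\tag{3}$$

**(Example 1) Bounded Degree.** For maximum degree $\Delta$, (3) holds with $M=1$ and $\tanh J^*=1/\Delta$. If $\eta\ge\Delta$, we may take $S_{ij}$ to be the neighborhood of $i$, and (2) holds with $J^*=\infty$.

**(Example 2) Bounded Local Paths.** Suppose that boundedly many paths of length at most $\gamma$ join any two nodes, and that balls of radius $\gamma$ have $O(c^\gamma\log p)$ nodes. Then (3) holds with $\tanh J^*=1/c$. This is the situation for Erdős–Rényi graphs of constant mean degree $c>1$ with $\gamma\le\log p/(4\log c)$.

## 3 Method and Guarantees

### 3.1 Assumptions

The numbers $\eta$ and $\alpha<1$ are constants, and $p\to\infty$. For random ensembles, the assumptions need only hold with probability tending to one (a.a.s.).

**(A1) Sample Size:** $n=\omega(J_{\min}^{-2}\log p)$.

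**(A2) Weak Dependence:** For Gaussian models, the matrix $[|R_{ij}|]$ has spectral norm at most $\alpha$, and we set $M=1$. For Ising models, $\tanh J_{\max}\le\alpha\tanh J^*$.

**(A3) Local Separation:** $G$ has the $(\eta,\gamma)$-local separation property, and $M\alpha^\gamma=o(J_{\min})$.

These are the assumptions of [1], except that (A1) is weaker, since $J_{\min}$ is bounded by (A2). The next assumption replaces the genericity assumption (A4) of [1].

**(A4′) Non-cancellation:** There is a constant $\delta>0$ such that

$$\kappa(i,j\mid S)\ge\delta J_{\min}\quad\text{for every triple with }(i,j)\in G.\tag{4}$$

For Ising models we also require a constant $b>0$ with $P(x_T)\ge b$ whenever $|T|\le\eta+2$. This excludes spins frozen by large fields.

### 3.2 Conditional Mutual Information Threshold Test

For a triple, let $\hat P$ be the fitted law of $(X_i,X_j,X_S)$, based on $n$ i.i.d. samples. In the Ising case this is the empirical distribution. In the Gaussian case it is the Gaussian with the sample mean and covariance. Let $\hat I(i,j\mid S)$ be its conditional mutual information, in nats. CMIT declares $(i,j)$ an edge when $\min_{|S|\le\eta}\hat I(i,j\mid S)>\xi$.

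Put $\varepsilon^2=C_\eta(\log p)/n$, with $C_\eta$ from Lemma 4. Put $\beta=1/4$ for Gaussian models and $\beta=b^6$ for Ising models. We choose $\xi$ with

$$\frac{M^2\alpha^{2\gamma}}{(1-\alpha)^4}+2\varepsilon^2\ \le\ \xi\ \le\ \frac{\beta\delta^2}{2}J_{\min}^2 .\tag{5}$$

By (A1) and (A3), the left side is $o(J_{\min}^2)$, so such thresholds exist. This is the range (12) of [1] with explicit constants and the factor $M^2$. That factor is unbounded only for random Ising ensembles, where the threshold of [2] carries the corresponding logarithm.

**Theorem 1 (Structural consistency of CMIT).** *Assume (A1)–(A3) and the left inequality in (5). With probability tending to one, CMIT declares no false edge. If (A4′) and the right inequality in (5) also hold, then with probability tending to one CMIT returns $G$.*

**Sample complexity.** The rate $J_{\min}^{-2}\log p$ is reached in [1] only by changing the test statistic. Under (A4′), CMIT itself attains it.

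### 3.3 Proof of Consistency

We first bound the effective coupling, and then compare it with the empirical statistic.

**Lemma 1 (Ising models).** *For arbitrary fields $h$,*

$$|\kappa(i,j\mid x_S)-J_{ij}|\le J_{\max}\sum_{\pi\in\Pi(i,j\mid S)}t^{|\pi|-1}.\tag{6}$$

*If all couplings are nonnegative, then $\kappa(i,j\mid x_S)\ge J_{ij}$.*

*Proof.* Conditioning deletes $S$ and shifts the fields, so assume $S=\emptyset$. The edge $(i,j)$ contributes exactly $J_{ij}$ to $\kappa$ in (1), so delete it too.

Let $k_1,\dots,k_d$ be the neighbors of $i$. Given $X_i=\pm1$, the other spins form an Ising model on $G-i$ with an extra field $\pm J_{ik_r}$ at each $k_r$. Switch these extra fields from $-J_{ik_r}$ to $+J_{ik_r}$, one at a time. Let $4\kappa_r$ be the change in the log odds of $X_j$ at step $r$. Then $\kappa=\sum_r\kappa_r$.

Consider the model halfway through step $r$, when the extra field at $k=k_r$ is zero. In it, $(X_k,X_j)$ has a law proportional to $\exp(\kappa_r'x_kx_j+ax_k+a'x_j)$, where $\kappa_r'$ is an effective coupling on $G-i$. Multiplying by $e^{\pm J_{ik}x_k}$ and summing over $x_k$ gives

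$$4\kappa_r=f(a+\kappa_r')-f(a-\kappa_r'),\qquad f(u)=\log\frac{\cosh(u+J_{ik})}{\cosh(u-J_{ik})}.$$

We have $|f|\le2|J_{ik}|$. The derivative $f'(u)=2\sinh 2J_{ik}/(\cosh2u+\cosh2J_{ik})$ lies between $0$ and $2\tanh J_{ik}$. Hence $\kappa_r$ has the sign of $J_{ik}\kappa_r'$, and

$$|\kappa_r|\le\min\{J_{\max},\ t|\kappa_r'|\}.\tag{7}$$

Now induct on $\gamma$. For $\gamma=1$, use the first bound in (7), noting that $\kappa_r=\kappa_r'=0$ unless $k_r$ is connected to $j$ in $G-i$.

For $\gamma>1$, the induction hypothesis gives $|\kappa_r'|\le J_{\max}\sum_\pi t^{|\pi|-1}$. Here $\pi$ ranges over the $k_r$–$j$ paths of $G-i$ cut after $\gamma-1$ edges, including the edge $(k_r,j)$ if present. Prefixing the edge $(i,k_r)$ and using the second bound in (7) gives (6).

The last claim follows from the sign of $\kappa_r$, by induction on the number of nodes. ∎

**Lemma 2 (Gaussian models).** *Assume (A2), and let $U=V\setminus(S\cup\{i,j\})$. Then*

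$$\kappa(i,j\mid x_S)=R_{ij}+\sum_{m\ge0}R_{iU}(R_{UU})^mR_{Uj},\tag{8}$$

*and the $m$-th summand has absolute value at most $\alpha^{m+2}$. The precision matrix $K$ of $(X_i,X_j)$ given $X_S$ satisfies $K_{ii},K_{jj}\le1$ and $\det K\ge(1-\alpha)^2$.*

*Proof.* By (A2), every submatrix of $R$ has norm at most $\alpha$. With $W=\{i,j\}$, the Schur complement formula reads

$$K=\mathrm{Id}-R_{WW}-R_{WU}(\mathrm{Id}-R_{UU})^{-1}R_{UW}.$$

Expanding the inverse gives (8). The last matrix is positive semidefinite, so the diagonal entries of $K$ are at most $1$. Finally, $K^{-1}$ is a principal submatrix of $(J_{V\setminus S,V\setminus S})^{-1}$, whose norm is at most $1/(1-\alpha)$. ∎

For the next two lemmas, fix a triple. Write $P$ for the true law of $(X_i,X_j,X_S)$, and $D=D(\hat P\|P)$ for the relative entropy of the fitted law.

**Lemma 3 (The statistic measures $\kappa^2$).** *Assume (A2), and let $\bar\kappa=\kappa(i,j\mid S)$. Then*

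$$\beta\bar\kappa^2-3D\ \le\ \hat I(i,j\mid S)\ \le\ \frac{\bar\kappa^2}{(1-\alpha)^2}+2D.$$

*In the Ising case the lower bound assumes $P\ge b$. The upper bound does not.*

*Proof.* Let $Q=P_{iS}P_{jS}/P_S$ and $\ell=\log(P/Q)$. Write $\mathbb E$ and $\hat{\mathbb E}$ for expectation under $P$ and $\hat P$, and put $D_T=D(\hat P_T\|P_T)$. Expanding the logarithms gives

$$\hat I-\hat{\mathbb E}\ell=(D_{ijS}-D_{iS})-(D_{jS}-D_S)\in[-D,D],\tag{9}$$

since marginalization decreases relative entropy, so that each bracket lies in $[0,D]$. Jensen's inequality, applied to $\hat{\mathbb E}\log(e^gP/\hat P)$, gives

$$\hat{\mathbb E}g\le D+\log\mathbb Ee^g.\tag{10}$$

Take $g=-\ell/2$ and $g=\ell$, and combine with (9):

$$-2\log\!\int\!\sqrt{PQ}\ -3D\ \le\ \hat I\ \le\ \log\!\int\!\frac{P^2}{Q}\ +2D.\tag{11}$$

It remains to evaluate the two integrals, which are sums in the Ising case. Let $\rho$ be the correlation of $X_i$ and $X_j$ given $X_S$.

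*Gaussian case.* Here $\rho^2=\kappa^2/(K_{ii}K_{jj})\ge\kappa^2$. Gaussian integration gives

$$\int\frac{P^2}Q=\frac1{1-\rho^2}=1+\frac{\kappa^2}{\det K},\qquad -2\log\int\sqrt{PQ}=\log\frac{1-\rho^2/4}{\sqrt{1-\rho^2}}\ge\frac{\rho^2}4.$$

The last step holds because the power series in $\rho^2$ has nonnegative coefficients. With $\det K\ge(1-\alpha)^2$, both bounds follow.

*Ising case.* Fix $x_S$, and let $P_{\pm\pm}$ be the four conditional probabilities. Put $y=\sqrt{P_{++}P_{--}}$ and $z=\sqrt{P_{+-}P_{-+}}$, so that $y/z=e^{2\kappa}$. Each entry of this table differs from the product of its marginals by $\pm(y^2-z^2)$. By Cauchy–Schwarz, the product of the row sums is at least $(y+z)^2$, and so is the product of the column sums. Therefore

$$\sum\frac{P^2}{Q}=1+\mathbb E\rho^2,\qquad|\rho|\le\frac{|y^2-z^2|}{(y+z)^2}=\tanh|\kappa|\le\bar\kappa.$$

This gives the upper bound. For the lower bound, choose $x_S$ with $|\kappa|=\bar\kappa$. If $P\ge b$, then $|y^2-z^2|\ge b^2(e^{4\bar\kappa}-1)\ge4b^2\bar\kappa$. Thus $|P-Q|\ge4b^3\bar\kappa$ on the four corresponding cells, and

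$$-2\log\sum\sqrt{PQ}\ \ge\ \sum(\sqrt P-\sqrt Q)^2\ \ge\ \tfrac14\sum(P-Q)^2\ \ge\ b^6\bar\kappa^2.\qquad∎$$

**Lemma 4 (Sampling error).** *There is a constant $C$, depending only on $\eta$, such that $\Pr[D>Cu/n]\le Ce^{-u}$ for $1\le u\le n/C$. Consequently, if $n=\omega(\log p)$ and $C_\eta=(\eta+3)C$, then with probability $1-O(1/p)$ we have $D\le\varepsilon^2$ for all triples.*

*Proof.* In the Ising case, $D$ is a sum of at most $2^{\eta+2}$ terms
$$\hat P(x)\log\frac{\hat P(x)}{P(x)}-\hat P(x)+P(x).$$
By the multiplicative Chernoff bound, each exceeds $u/n$ with probability at most $2e^{-u}$.

In the Gaussian case, $D$ is affine invariant, so take $P$ to be standard. By Bernstein's inequality, the sample mean $\hat\mu$ and covariance $\hat\Sigma$ satisfy $|\hat\mu|^2+\|\hat\Sigma-\mathrm{Id}\|_F^2=O(u/n)$, except with probability $O(e^{-u})$. For large $C$, the eigenvalues $\lambda$ of $\hat\Sigma$ are then at least $1/2$, and

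$$2D=|\hat\mu|^2+\sum_\lambda(\lambda-1-\log\lambda)\le|\hat\mu|^2+\sum_\lambda(\lambda-1)^2=O(u/n).$$

For the last claim, take $u=(\eta+3)\log p$ and sum over at most $p^{\eta+2}$ triples. ∎

**Proof of Theorem 1.** Work on the event that $D\le\varepsilon^2$ for all triples.

Let $(i,j)$ be a non-edge. Every $i$–$j$ path avoiding $S_{ij}$ is longer than $\gamma$. In the Gaussian case, the terms of (8) with $m+2\le\gamma$ therefore vanish. In the Ising case, every path in (6) has length $\gamma$, so (2) and (A2) bound the right side by $(J_{\max}/t)M\alpha^\gamma$. Moreover $J_{\max}/t\le1/(1-t)\le1/(1-\alpha)$. In both cases,

$$\kappa(i,j\mid S_{ij})\le\frac{M\alpha^\gamma}{1-\alpha}.$$

Lemma 3 and (5) give $\hat I(i,j\mid S_{ij})\le\xi$, so the pair is rejected.

Let $(i,j)$ be an edge, and assume (A4′). For every $S$, Lemma 3 gives $\hat I(i,j\mid S)\ge\beta\delta^2J_{\min}^2-3\varepsilon^2$. Since $\varepsilon^2=o(J_{\min}^2)$, this exceeds $\xi$ for large $p$, so the pair is accepted. ∎

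### 3.4 Models without Cancellation

The same lemmas verify (A4′) from the parameters of the model.

**Proposition 1.** *Under (A2) and (A3), condition (4) holds for large $p$ in each of the following cases.*

1. *The model is attractive: $J\ge0$ entrywise (Ising) or $R\ge0$ entrywise (Gaussian).*
2. *The model is Gaussian, and $\|R_{W,V\setminus W}\|^2\le(1-\delta)(1-\alpha)|J_{ij}|$ for every edge $W=\{i,j\}$.*
3. *For every edge $(i,j)$, the $i$–$j$ paths of lengths $2,\dots,\gamma$ form a subgraph of maximum degree at most $q$, where $qJ_{\max}^2=o(J_{\min})$. In the Ising case, (3) also holds.*

A condition of the second kind is added in [3]. The third case allows arbitrary signs. It includes graphs of girth greater than $\gamma+1$, where $q=0$, and graphs with bounded local paths when $J_{\min}=\Theta(J_{\max})\to0$.

*Proof.* Case 1 follows from Lemma 1 and (8), with $\delta=1$. In case 2, the series in (8) is at most $\|R_{iU}\|\|R_{Uj}\|/(1-\alpha)\le(1-\delta)|J_{ij}|$ in absolute value.

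In case 3, first take a Gaussian model. The terms of (8) with $m+2\le\gamma$ involve at most $q$ entries of each of $R_{iU}$ and $R_{Uj}$, so they total $O(qJ_{\max}^2)$. The other terms total $O(\alpha^\gamma)$.

For an Ising model, at most $q^{l-1}$ paths of length $l\in[2,\gamma]$ join $i$ to $j$. Since $qt=o(1)$, they contribute $O(qJ_{\max}^2)$ to (6). The paths that were cut contribute $O(M\alpha^\gamma)$, by (3). In both models, $|\kappa|\ge|J_{ij}|-o(J_{\min})$. ∎

**Ising marginals.** By the chain rule, $b$ exists as soon as the log odds of a spin, given at most $\eta+1$ others, are bounded. This holds if $|h_i|+\sum_k|J_{ik}|$ is bounded.

It also holds in Example 2 when $h=0$, even with unbounded degrees. There, (6) with (A2) and (A3) bounds all effective couplings by a constant $L$. The log odds change by at most $4L$ when one conditioning spin is flipped, and change sign when all are flipped. Their absolute value is therefore at most $2L(\eta+1)$.

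## 4 Necessary Conditions for Consistency

We first show that the statement in [1] needs correction. In both examples, $G$ consists of $\lfloor p/3\rfloor$ disjoint triangles and at most two isolated nodes. We take $h=0$, $\eta=1$ and $\gamma=\lceil\sqrt{\log p}\,\rceil$. The numbers $J_{\min}$ and $\alpha$ are constants, so $J_{\min}\alpha^{-\gamma}/\log p\to\infty$, as [1] requires.

Let $n=\omega(\log p)$, and let $\xi$ be any threshold allowed in [1]. Thus $\xi=\omega(\alpha^{2\gamma})$ and $\xi=\Omega((\log p)/n)$. For a single triple, Lemma 4 gives $D/\xi\to0$ in probability. Also $1/p=o(\xi)$. By Lemma 3, an edge with $\kappa(i,j\mid\emptyset)\le p^{-1/2}$ is therefore missed with probability tending to one.

**Gaussian Graphical Models.** On each triangle put $R_{13}=R_{23}=1/4$ and $R_{12}=-1/16$. The model is walk-summable with $\alpha=1/2$. By (8), the effective coupling of nodes $1$ and $2$ is $R_{12}+R_{13}R_{32}=0$. All hypotheses of [1] hold, and CMIT fails.

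**Ising Models.** Draw the couplings independently and uniformly from $[-\frac12,-\frac1{20}]\cup[\frac1{20},\frac12]$. Example 1 allows $\tanh J^*=1/2$, so $\alpha=2\tanh\frac12<1$. On a triangle, the effective coupling of nodes $1$ and $2$ is

$$J_{12}+\operatorname{artanh}(\tanh J_{13}\tanh J_{23}).$$

When $J_{13},J_{23}\in[0.4,0.5]$, the second term lies in $[0.1,0.3]$. So, for large $p$, each triangle has $|\kappa|\le p^{-1/2}$ with probability at least $c_0p^{-1/2}$, where $c_0>0$ is a constant. The probability that no triangle does is $e^{-\Omega(\sqrt p)}$, which is summable. By the Borel–Cantelli lemma, CMIT is inconsistent for almost every draw of the couplings.

**What genericity gives.** The difference $\kappa(i,j\mid x_S)-J_{ij}$ does not depend on $J_{ij}$. Hence, on a fixed graph, all effective couplings of edges are nonzero outside a null set of potentials. So (4) holds with some $\delta>0$ depending on the model. The example shows that $\delta$ can decay polynomially in $p$.

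Finally, we identify the exact condition at the sample size of [1]. Let $I_{\min}$ be the minimum of $I(X_i;X_j\mid X_S)$ over triples with $(i,j)\in G$. No bound on fields or marginals is assumed.

**Theorem 2 (Exact criterion).** *Assume (A2), (A3) and $n=\omega(J_{\min}^{-4}\log p)$. Let $\theta>0$ be a constant.*

1. *If $I_{\min}\ge2\theta J_{\min}^2$ a.a.s., then CMIT is consistent for every $\xi\le\theta J_{\min}^2$ satisfying the left inequality in (5).*
2. *If CMIT is consistent for some $\xi\ge\theta J_{\min}^2$, then $I_{\min}\ge\theta J_{\min}^2/2$ a.a.s.*

*Thus some threshold of order $J_{\min}^2$ succeeds if and only if $I_{\min}=\Omega(J_{\min}^2)$ a.a.s.*

*Proof.* Use the notation of Lemma 3, and put $I=\mathbb E\ell$. The formulas there give
$$\mathbb Ee^{|\ell|}\le1+\int P^2/Q\le A:=3/(1-\alpha)^2.$$
For $|s|\le1$ we have $e^{s\ell}\le1+s\ell+s^2e^{|\ell|}$. So (10), with $g=s\ell$, yields

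$$s(\hat{\mathbb E}\ell-I)\le D+As^2.$$

Take $s=\pm\varepsilon$ and apply (9) and Lemma 4. With probability tending to one, every triple satisfies

$$|\hat I-I|\le(A+2)\varepsilon=o(J_{\min}^2).$$

This proves the second claim, and shows that every edge is accepted in the first. Theorem 1 excludes false edges. ∎

## 5 Conclusion

The analysis of CMIT reduces to a bound on the effective coupling and the two-sided inequality (11). Local separation and weak dependence suffice to reject non-edges. They do not suffice to detect edges, even for generic potentials. Under (A4′), CMIT recovers both Ising and Gaussian graphs from $\omega(J_{\min}^{-2}\log p)$ samples.
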